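# Minimax rates for the integrated squared error of derivative estimators when the design density may vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-th derivative of an $s$-Hölder regression function of $d$ variables is estimated under the integrated squared error weighted by the design density. This density has bounded support and is $\gamma$-Hölder (merely bounded if $\gamma=0$), but need not be bounded from below. If it is known, the minimax risk for the worst such design is of order
$$n^{-2(s-k)/(2s+d)}+n^{-(1+\gamma)/(1+\gamma+2k)}.$$
For $s>(d-1)/2$ a linear estimator attains this rate without knowing the density or $\gamma$. For the gradient, an unknown density and $s\le(d-1)/2$, the minimax rate is obtained, up to a factor $n^{o(1)}$, by replacing $2k$ with $(d+1)/(s+1)$. In particular, over all bounded design densities the classical rate for the gradient fails in every dimension when $s>7/2$.

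*Key words:* degenerate design, derivative estimation, distribution-free rate, integrated squared error, minimax risk, nonparametric regression

## 1 Introduction

Weighted integrated squared errors of regression estimates are well understood when the design density $f$ stays away from zero. Hall (1984) proves central limit theorems for estimates of the regression function $m$, and Birke (2006) obtains them for
$$\int(\hat m^{(k)}(x)-m^{(k)}(x))^2w(x)\,dx,\qquad k=1,2.$$
The design enters her leading centring term and her variance only through $\int\sigma^2w/f$ and $\int\sigma^4w^2/f^2$. For $w=f$, which measures the error at a new design point, it cancels from both. This suggests that positivity of $f$ might be dispensable for this loss.

For $k=0$ this is true. The optimal rate of Stone (1982) is attainable under every design with bounded support, see Kohler (2000) and Györfi et al. (2002). For derivatives, Stone's rate $n^{-2(s-k)/(2s+d)}$ is proved under a lower bound on $f$. Mukherjee and Zhou (2006) give slower upper bounds for the gradient under the design-weighted loss. Hall et al. (1997) and Gaïffas (2005) study pointwise estimation near a regular zero of $f$. More general designs appear in work on covariate shift, such as Schmidt-Hieber and Zamolodtchikov (2024), Wang, Deb and Mukherjee (2025) and Zamolodtchikov (2026), where the target is $m$ itself. To my knowledge, the minimax rate for derivatives without a lower bound on $f$ has not been determined, even for $d=1$.

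The present paper determines it for every derivative if the design is known or $s>(d-1)/2$. For the gradient it finds the minimax exponent in all remaining cases. Two effects appear which are absent for $k=0$.

First, the rate saturates. A layer of thickness $\delta$ can carry design mass $\delta^{1+\gamma}$, and its $k$-th normal derivative is invisible while $n\delta^{1+\gamma+2k}\le1$. Second, in high dimensions the tangential variation of $m$ can combine with an unknown design to imitate a normal slope. Ignorance of the design can then cost a power of $n$. The upper bounds show that, in the cases just listed, no other design is worse.

The estimator is the minimax linear one of Sacks and Ylvisaker (1978) and Donoho (1994). What is new is its analysis over the whole class of designs. Priors which couple the design to the regression function are familiar from Robins et al. (2009). Close pairs of design points and rough unknown designs are known to affect minimax rates in variance estimation, see Shen et al. (2020) and Aronow and Lopatto (2026). Theorem 3 is related in spirit to these results.

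## 2 Minimax rates for the integrated squared error

For $\alpha>0$ let $\underline\alpha$ be the largest integer smaller than $\alpha$. For $g:\mathbb R^d\to\mathbb R$ let $\|g\|_\alpha$ be the maximum of $\sup|D^jg|$, $j\le\underline\alpha$, and the Hölder constant of order $\alpha-\underline\alpha$ of $D^{\underline\alpha}g$. Tensors carry the Euclidean norm, and $\|g\|_0=\sup|g|$.

Fix integers $d,k\ge1$ and real numbers $s>k$, $\gamma\ge0$. Let $\mathcal H=\{g:\|g\|_s\le1\}$. Let $\mathcal F$ consist of the probability densities which vanish outside the unit ball and satisfy $\|f\|_\gamma\le M$. Here $M\ge M_0(d,\gamma)$ is fixed, and the restriction on $M$ is used only for the lower bounds.

The observations are $n$ i.i.d. pairs with
$$Y_i=m(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i|X_i]=0,\quad\mathbb E[\varepsilon_i^2|X_i]\le1,$$
where $m\in\mathcal H$ and $X_i$ has density $f\in\mathcal F$. For an estimator $T$ of $D^km$ put
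$$\mathrm{ISE}(T)=\int|T(x)-D^km(x)|^2f(x)\,dx.$$
The minimax risks for known and unknown design are
$$R_n^*=\sup_f\inf_T\sup_m\mathbb E\,\mathrm{ISE}(T)\ \le\ R_n=\inf_T\sup_{f,m}\mathbb E\,\mathrm{ISE}(T),$$
where the suprema over $m$ include the error distribution. All lower bounds below already hold for standard normal errors. Write
$$\rho=\frac{2(s-k)}{2s+d},\qquad\theta(\kappa)=\frac{1+\gamma}{1+\gamma+\kappa}.$$

**Theorem 1** *Under the conditions above,*
$$R_n^*\asymp n^{-\rho}+n^{-\theta(2k)}.$$
*Moreover, there is one $f\in\mathcal F$, not depending on $n$, for which*
$$\inf_T\sup_m\mathbb E\,\mathrm{ISE}(T)\ge c\,n^{-\theta(2k)}(\log n)^{-4(s-k)}$$
*for all large $n$.*

For an unknown design, estimate the derivative $\partial_e^km(x)$ in a unit direction $e$ by $\sum_ia_iY_i$, where $a=a(x)\in\mathbb R^n$ minimises
$$\sup_{g\in\mathcal H}\Big(\sum_{i=1}^na_ig(X_i)-\partial_e^kg(x)\Big)^2+\sum_{i=1}^na_i^2.\tag{1}$$
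The minimiser is unique and depends continuously on $x$ and the design points. Every partial derivative of order $k$ is a fixed linear combination of finitely many such directional derivatives. This defines an estimator $\hat T$ of $D^km$ which uses $s$, but not $f$, $\gamma$ or $M$.

**Theorem 2** *If $s>(d-1)/2$, then*
$$R_n\asymp\sup_{f,m}\mathbb E\,\mathrm{ISE}(\hat T)\asymp n^{-\rho}+n^{-\theta(2k)}.$$

The condition is automatic if $d\le2k+1$. For the gradient the remaining range is covered by the next result.

**Theorem 3** *Let $k=1$, $1<s\le(d-1)/2$ and $\kappa=(d+1)/(s+1)$. For every $\eta>0$ there is $c_\eta>0$ such that, for large $n$,*
$$c_\eta\big(n^{-\rho}+n^{-\theta(\kappa)-\eta}\big)\le R_n\le\sup_{f,m}\mathbb E\,\mathrm{ISE}(\hat T)\le C\big(n^{-\rho}+n^{-\theta(\kappa)}\log^2n\big).$$

Two corollaries follow by comparing exponents. The first says how much smoothness of $f$ replaces its positivity.

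**Corollary 1** *If $s>(d-1)/2$, then $R_n\asymp n^{-\rho}$ if and only if $1+\gamma\ge4k(s-k)/(2k+d)$.*

Take $d=1$ and $s=4$, as in Birke (2006). The classical rates $n^{-2/3}$ for $m'$ and $n^{-4/9}$ for $m''$ survive exactly when $\gamma\ge3$ and $\gamma\ge11/5$, respectively. Thus the three derivatives of $f$ assumed there are precisely the threshold for $m'$. For merely bounded densities the rates are $n^{-1/3}$ and $n^{-1/5}$.

**Corollary 2** *For $k=1$, $\gamma=0$ and all $d\ge1$, $s>1$,*
$$\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\min\Big\{\frac{2(s-1)}{2s+d},\ \frac13,\ \frac{s+1}{s+d+2}\Big\}.$$
*The limit equals Stone's exponent if and only if $s\le\min\{(d+6)/4,\,3+4/d\}$. Knowledge of the design improves it if and only if $3+4/d<s<(d-1)/2$, which requires $d\ge9$.*

For $k\ge2$ and $s\le(d-1)/2$ the appendix gives the upper bound of Theorem 3 with $\kappa=k(d-1)/s$. This is not claimed to be sharp. The factor $n^{o(1)}$ in Theorem 3 is also left undetermined.

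## Appendix: Proofs

Throughout, $\mu(dx)=f(x)dx$ and $n$ is large. The constants $c,C$ depend only on $d,k,s,\gamma,M$. A further constant $A$ is chosen large in terms of these quantities. Whenever $A$ is required to be large, the constants it must dominate do not depend on it.

Taylor polynomials of elements of $\mathcal H$ have degree $\underline s$, and $q$ is the dimension of the space of such polynomials. Dyadic numbers are integer powers of two. Let $h$ be the smallest dyadic number with $nh^{2s+d}\ge1$.

Both classes are rotation invariant. For the upper bounds it therefore suffices to treat $\partial^km$, where $\partial=\partial/\partial x_d$. This direction is called vertical.

For a univariate polynomial $P$ of bounded degree on an interval of length $\delta$, the inequalities of Markov and Remez give
$$\sup|P^{(k)}|\le C\delta^{-k}\sup|P|,\qquad |P|\ge c\sup|P|\ \text{ on at least }3/4\text{ of the interval}.\tag{2}$$

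### Proof of Theorem 1

For $\mathcal A\subset\mathcal H$ put $\omega_{\mathcal A}(x)=\sup_{g\in\mathcal A}|\partial^kg(x)|\le1$. Let $\mathcal A^*=\{g\in\mathcal H:n\int g^2d\mu\le1\}$.

Identify $g$ with $(g,g)$ in the product of the Hölder space and $L^2(n\mu)$, equipped with the maximum norm. The functional $g\mapsto\partial^kg(x)$ has norm $\omega_{\mathcal A^*}(x)$ on this subspace. By the Hahn-Banach theorem there is $a\in L^2(\mu)$ with
$$\sup_{g\in\mathcal H}\Big|n\int ag\,d\mu-\partial^kg(x)\Big|+\Big(n\int a^2d\mu\Big)^{1/2}\le\omega_{\mathcal A^*}(x).\tag{3}$$
Choose $a$ to minimise the sum of the squares of these two terms, so that it is continuous in $x$. Since $\mathbb E[Y_i^2|X_i]\le2$, the estimator $\sum_ia(X_i)Y_i$ has mean squared error at most $2\omega^2_{\mathcal A^*}(x)$. The first lemma reduces the integral of this bound to a local question.

**Lemma 1** *Let $\mathcal A\subset\mathcal H$. Suppose that for every $g\in\mathcal A$ and every dyadic cube $Q$ of side $r\in[h,1]$,*
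$$\mu\{x\in Q:|\partial^kg(x)|>2Ar^{s-k}\}\le Br^{d-2(s-k)}.$$
*Then $\int\omega_{\mathcal A}^2d\mu\le C(n^{-\rho}+B)$.*

**Proof.** Write $\omega=\omega_{\mathcal A}$. Consider the span of the Taylor polynomials of elements of $\mathcal A$ at the centre of $Q$. Choose at most $q$ functions $g_j\in\mathcal A$ whose Taylor polynomials form a basis of this span, with absolute determinant at least half the supremum. By Cramer's rule, the Taylor polynomial of any $g\in\mathcal A$ has coordinates in $[-2,2]$. Hence $\omega\le2\sum_j|\partial^kg_j|+Cr^{s-k}$ on $Q$. For a large constant $A'$ it follows that
$$\mu(Q\cap\{\omega>A'r^{s-k}\})\le qBr^{d-2(s-k)}.$$

Let $E_r=\{x:|x|\le1,\ A'r^{s-k}<\omega(x)\le A'(2r)^{s-k}\}$. Call a dyadic cube of side $r\in[h,1]$ active if it meets $E_r$. Then
$$\int\omega^2d\mu\le Ch^{2(s-k)}+CB\sum_{Q\text{ active}}|Q|.$$

If $Q$ is active, some $|\partial^kg|$ with $g\in\mathcal A$ exceeds $A'r^{s-k}$ at a point of $Q$. On $Q$, the function $\partial^kg$ is within $Cr^{s-k}$ of a polynomial. By Markov's inequality there is a dyadic subcube $Q'$ of side $2^{-L}r$ on which $\omega\ge A'r^{s-k}/4$, where $L$ is a constant.

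Enlarge $L$ so that $2^{(1-L)(s-k)}<1/4$. Then no active cube lies in $Q'$. Consequently every point belongs to at most $L$ of the cubes $Q'$, and $\sum|Q|=2^{Ld}\sum|Q'|\le C$. $\square$

From now on, fix a dyadic cube $Q$ of side $r\in[h,1]$ and dyadic numbers $\delta\le\ell\le r$. The dyadic subcubes of $Q$ of side $\ell$ are called cells. Put
$$t=r^{s-k}\delta^k,\qquad\tau=t/\ell^s.$$
The next lemma is a quantitative form of the fact that zeros of finite order have locally finite surface measure, compare Bär (1999).

**Lemma 2** *If $g\in\mathcal H$ and $|\partial^kg|\ge Ar^{s-k}$ at some point of $Q$, then at most $C(r/\ell)^{d-1}$ cells meet $\{|g|\le\ell^s\}$.*

**Proof.** Rescale $Q$ to side one, multiply $g$ by $r^{-s}$, and write $\ell$ for $\ell/r$. Divide by the largest norm of a derivative of order $0,\dots,\underline s$ at the given point. This norm is at least $A$. On a fixed neighbourhood of the cube, the resulting function $G$ differs from a normalised polynomial by $O(1/A)$ in Hölder norm. Hence its Hölder norm is bounded there, and $\max_{j\le\underline s}|D^jG|\ge c$ at every point. It suffices to count the cells meeting $\{|G|\le\ell^s\}$, and we may assume that $\ell$ is small.

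Fix a finite set $E$ of unit vectors with the following property. For every symmetric tensor $\Theta$ of order at most $\underline s$, more than half of the $e\in E$ satisfy $|\Theta(e,\dots,e)|\ge c|\Theta|$. A generic set of $2q$ vectors works, because any $q$ of them determine $\Theta$. For $d=1$ take $E=\{1\}$.

Cover the cube by boundedly many small balls. For each ball there is $j_0\le\underline s$ such that $|\partial_e^{j_0}G|\ge c$ on the doubled ball for more than half of the $e\in E$. Let $y$ be a point of the ball with $|G(y)|\le\ell^s$. This forces $j_0\ge1$.

Let $\epsilon$ be a small constant and put $M_j=(\xi\ell)^j|D^jG(y)|$. The ratio of two given $M_j$ lies in $(\epsilon,1/\epsilon)$ for at most one $\xi\in\{\epsilon^2,\epsilon^4,\dots\}$. So for one of the first $(\underline s+1)^2$ values of $\xi$, the largest $M_j$ is at least $1/\epsilon$ times every other.

Now $M_{j_0}\ge c(\xi\ell)^{j_0}$, whereas $M_0$, the $M_i$ with $i>j_0$ and the Taylor remainder are $o(\ell^{j_0})$. Thus the dominating index satisfies $1\le j\le j_0$. With $\Theta=D^jG(y)/|D^jG(y)|$, Taylor's formula gives
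$$\partial_e^{j-1}G(y+\xi\ell v)=\xi\ell\,|D^jG(y)|\,\{\Theta(e,\dots,e,v)+O(\epsilon)\},\qquad|v|\le1.$$

Choose $e$ both in the majority for $\Theta$ and in the majority for the ball. On every line of direction $e$ passing within $c\xi\ell$ of $y$, the function $\partial_e^{j-1}G$ then has a zero within distance $\ell$ of $y$. By Rolle's theorem it has at most $j_0$ zeros on each line inside the doubled ball.

For a given ball, $e$ and $j$, each line is therefore used by boundedly many cells. Each counted cell uses a set of lines of measure at least $c\ell^{d-1}$, and the lines meeting the doubled ball have bounded measure. This proves the claim. $\square$

By Taylor's formula, $\mathcal H$ is covered by a deterministic list of at most $n^C$ classes
$$\mathcal G(\Pi)=\{g\in\mathcal H:|\partial^kg-\Pi|\le C_1r^{s-k}\text{ on }Q\},$$
where $\Pi$ is a polynomial of degree at most $\underline s$. Fix $\Pi$ and let $S=\{x\in Q:|\Pi(x)|>Ar^{s-k}\}$. For $g\in\mathcal G(\Pi)$, the set in Lemma 1 is contained in $S$.

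Cut each vertical line in a cell $I$ into dyadic segments of length $\delta$. Let $S_I$ be the union of the segments which meet $S$. Call a Borel set $W$ *ample* if it meets each vertical line in at most $C_*$ intervals and contains at least half of every segment of $S_I$. Here $C_*=C_*(d,s)$ is large enough for the two uses below. For ample $W$,
$$\mu(S_I)\le C\mu(W\cap S_I)+C\ell^{d-1}\delta^{1+\gamma}.\tag{4}$$

Indeed, on each line all but $2C_*$ segments of $S_I$ lie in $W$. On each remaining segment, $f$ is within $C\delta^\gamma$ of a polynomial of bounded degree (the zero polynomial if $\gamma=0$). By (2), its integral over the segment is at most $C$ times its integral over the part in $W$, plus $C\delta^{1+\gamma}$. Fubini's theorem gives (4).

Suppose that $\tau\ge1$ and $g\in\mathcal G(\Pi)$. Let $P$ be the Taylor polynomial of $g$ at the centre of $I$. Then $|g-P|\le Ct$ on $I$ and $|\partial^kP|\ge Ar^{s-k}/2$ on $S\cap I$. By (2), for a suitable $c$ and large $A$,
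$$W=\{|P|\ge cAt\}\text{ is ample, and }|g|\ge t\text{ on }W\cap I.\tag{5}$$

*Upper bound.* Let $\ell$ be the largest dyadic number with $\ell^s\le t$, so that $\delta\le\ell\le r$ and $1\le\tau\le2^s$. Take $g\in\mathcal A^*$ for which the set in Lemma 1 is not empty. Apply (4) and (5) to the cells counted in Lemma 2. On all other cells $|g|>2^{-s}t$. Since $n\int g^2d\mu\le1$,
$$n\mu\{x\in Q:|\partial^kg|>2Ar^{s-k}\}\le C(nr^{d-1}\delta^{1+\gamma}+t^{-2}).\tag{6}$$

For a given $\kappa>0$ make the choice
$$N=nr^{2s+d},\qquad u=\text{the largest dyadic number}\le N^{-1/(1+\gamma+\kappa)},\qquad\delta=ur.\tag{7}$$
Then $t=r^su^k$ and $u^{1+\gamma}\asymp(Nu^\kappa)^{-1}\asymp N^{-\theta(\kappa)}$. A power of $r$ is extremal at $r=h$ or $r=1$. This gives $n^{-C}\le\delta\le n^{-c}$ and
$$r^{2(s-k)}N^{-\theta(\kappa)}\le C(n^{-\rho}+n^{-\theta(\kappa)}).\tag{8}$$
For $\kappa=2k$, the right side of (6) is at most $Cnr^dN^{-\theta(2k)}$. Lemma 1 and (8) prove the upper bound.

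*Lower bounds.* Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. Let $f_0$ be a smooth density supported in the ball of radius $1/8$ around $(0,3/4)$, and put $M_0=2\|f_0\|_\gamma$. For $f=f_0$, Assouad's lemma with disjoint bumps of width $h$ and height $ch^s$ gives the classical bound $cn^{-\rho}$ (see Stone, 1982, and Tsybakov, 2009, for the method).

Let $\psi$ be a smooth density on $\mathbb R^d$ supported in $\{|z|<1/4\}$. Let $\chi$ be smooth on $\mathbb R$, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. For small $c$, the density proportional to $f_0+c\delta^\gamma\psi(x',y/\delta)$ belongs to $\mathcal F$.

Under this design compare $m=0$ with $m=cy^k\chi(y)$. The Kullback-Leibler divergence is at most $Cn\delta^{1+\gamma+2k}$. The squared $L^2(\mu)$ distance of the $k$-th derivatives is at least $c\delta^{1+\gamma}$. With $\delta=n^{-1/(1+\gamma+2k)}$, the two-point bound gives $cn^{-\theta(2k)}$.

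For the last assertion, let $f$ be proportional to
$$f_0+c\sum_{j\ge j_1}2^{-j\gamma}\psi(x',2^j(y-1/j)).$$
For a large constant $j_1$ the supports are disjoint, and $f\in\mathcal F$. Choose $j$ with $2^{j(1+\gamma+2k)}\asymp n$. Compare $m=0$ with
$$m=cj^{-2(s-k)}(y-1/j)^k\chi(j^2(y-1/j)),$$
which belongs to $\mathcal H$ and vanishes on all other parts of the design. The divergence is bounded, and the squared distance is at least $cj^{-4(s-k)}2^{-j(1+\gamma)}$. $\square$

### Proof of Theorem 2

The lower bound follows from Theorem 1. Let $\mathcal A_n=\{g\in\mathcal H:\sum_ig(X_i)^2\le1\}$. The argument for (3), with $\mathbb R^n$ in place of $L^2(n\mu)$, shows that the minimum of (1) is at most $\omega^2_{\mathcal A_n}(x)$. It therefore suffices to bound $\mathbb E\int\omega^2_{\mathcal A_n}d\mu$.

The next two lemmas also serve for Theorem 3. In both, assume that
$$n^{-C}\le\delta\le n^{-c},\qquad\tau\le2^s,\qquad\text{and}\quad\tau\ge1\ \text{ if }k\ge2.$$
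Call a cell $I$ *heavy* if $n\mu(S\cap I)\ge\log^2n+C_2n\ell^{d-1}\delta^{1+\gamma}$, and put $\mu_I=\mu(\cdot\,|S_I)$. If $C_2$ is large, (4) provides a constant $c_0>0$ such that $\mu_I(W)\ge c_0$ for every heavy $I$ and ample $W$.

**Lemma 3** *There is a constant $J$ with the following property. If $I$ is heavy and $Z_1,\dots,Z_J$ are independent with law $\mu_I$, then with probability at least $c\tau^{d-1}$,*
$$\max_i|g(Z_i)|\ge t\quad\text{for all }g\in\mathcal G(\Pi).$$

**Proof.** Two published facts are used.

(a) For a VC class and $\epsilon>0$, an i.i.d. sample of a size depending only on $\epsilon$ and the VC dimension meets, with probability at least $1/2$, every member of probability at least $\epsilon$ (Vapnik and Chervonenkis, 1971).

(b) A semialgebraic subset of a fixed ball, of dimension at most $D$, is covered by $C\tau^{-D}$ balls of radius $\tau\le1$. The constant depends only on the ball and on the number and degrees of the defining polynomials (Yomdin and Comte, 2004, Chapter 5).

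If $\tau\ge1$, the claim follows from (5) and (a). So let $k=1$ and $\tau<1$.

(i) Among the first $J-2$ points choose $q$ which maximise the absolute Vandermonde determinant for polynomials of degree at most $\underline s$. This determinant is almost surely nonzero. The corresponding Lagrange polynomials $L_1,\dots,L_q$ are bounded by one in absolute value at all $J-2$ points.

Put $U=\{\max_j|L_j|\le1\}$. By (a), for large $J$ we have $\mu_I(U^c)\le c_0/2$ with probability at least $1/2$. Condition on such points.

Only those $g$ with $|g|<t<\ell^s$ at the $q$ nodes remain to be considered. Expanding the Taylor polynomial of such a $g$ in the Lagrange basis gives, on $I$,
$$g=\ell^s\sum_jc_jL_j+R,\qquad|c_j|\le C,\quad|\nabla R|\le C\ell^{s-1}.\tag{9}$$

(ii) Let $S^+=\{x\in\bar I:|\Pi(x)|\ge cAr^{s-1}\}$, with $c$ from (2). It contains three quarters of every segment of $S_I$. Each vertical line meets $S^+\cap U$ in boundedly many closed intervals, called fibres. Fibres consisting of one point form a null set and are ignored. Parametrise each fibre affinely from bottom to top as $F(v)$, $0\le v\le1$.

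Assign to $F$ the vector consisting of its endpoints, measured from the centre of $I$ in units of $\ell$, and the coefficients of the polynomials $v\mapsto L_j(F(v))$. These vectors are bounded, because $|L_j|\le1$ on $F$. By the Tarski-Seidenberg theorem they form a semialgebraic set of bounded complexity. Its dimension is at most $d-1$, since each vertical line carries finitely many fibres.

By (b), $S^+\cap U$ splits into at most $C\tau^{1-d}$ Borel unions of fibres $V_i$, within each of which the vectors differ by at most $\tau$. For two fibres in the same $V_i$, (9) gives
$$|g(F(v))-g(F'(v))|\le C\tau\ell^s=Ct,\qquad0\le v\le1.$$
Along a fibre, $\partial g$ has constant sign and modulus at least $(cA-C_1)r^{s-1}$.

Define $V_i(v')$ as the set of points $F(v)\in V_i$ with $|F(v)-F(v')|\ge c_1\delta$. If $x'=F'(v')\in V_i$ and $x\in V_i(v')$, then for large $A$,
$$|g(x)-g(x')|\ge c_1(cA-C_1)t-Ct\ge2t.$$

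(iii) It remains to show that $(Z_{J-1},Z_J)$ is such a pair with sufficient probability. For any choice of numbers $v_i'$, replacing each $V_i$ by $V_i(v_i')$ removes an interval of length at most $2c_1\delta$ from each fibre. For small $c_1=c_1(d,s)$, the set $S^+$ with these intervals removed is ample. Hence $\sum_i\mu_I(V_i(v_i'))\ge c_0/2$.

The numbers $b_i=\inf_{v'}\mu_I(V_i(v'))$ therefore have sum at least $c_0/2$. By the Cauchy-Schwarz inequality, the required probability is at least
$$\sum_i\mu_I(V_i)b_i\ge\sum_ib_i^2\ge c\tau^{d-1}.\qquad\square$$

**Lemma 4** *With probability at least $1-e^{-c\log^2n}$, every $g\in\mathcal A_n$ satisfies*
$$n\mu\{x\in Q:|\partial^kg|>2Ar^{s-k}\}\le C\big\{nr^{d-1}\delta^{1+\gamma}+(r/\ell)^{d-1}\log^2n+\tau^{1-d}t^{-2}\big\}.$$

**Proof.** By a union bound it suffices to treat one class $\mathcal G(\Pi)$. We may assume that the set on the left is not empty. By Lemma 2, at most $K=\lceil C(r/\ell)^{d-1}\rceil$ cells meet $\{|g|\le\ell^s\}$. We bound $n\mu(S)$ in three parts.

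(i) Those of these cells which are not heavy contribute at most $K(\log^2n+C_2n\ell^{d-1}\delta^{1+\gamma})$.

(ii) The union $V$ of the cells which miss $\{|g|\le\ell^s\}$ contains at most $\ell^{-2s}\le Ct^{-2}$ design points. At most $n^{CK}$ sets arise by removing up to $K$ cells from $Q$. By Chernoff's inequality, with the stated probability each of them with $n\mu(V)\ge K\log^2n$ contains at least $n\mu(V)/2$ design points. Thus $n\mu(V)\le K\log^2n+Ct^{-2}$.

(iii) The mass $H=\sum_{I\text{ heavy}}\mu(S\cap I)$ is deterministic. Suppose that $nH\ge C_3\tau^{1-d}t^{-2}$ for a large constant $C_3$. With the stated probability, $S_I$ contains at least $n\mu(S_I)/2$ design points for every heavy $I$. Given which observations fall into which $S_I$, these points are independent with laws $\mu_I$. They form at least $cnH$ disjoint groups of size $J$, each within one cell.

Since $t^{-2}\ge\log^2n$, Lemma 3 and Chernoff's inequality show that, with the stated probability, more than $t^{-2}$ groups have the property in Lemma 3. Then $\mathcal A_n\cap\mathcal G(\Pi)$ is empty and there is nothing to prove. In the remaining case $nH<C_3\tau^{1-d}t^{-2}$. $\square$

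Choose $\delta$ by (7), and apply Lemma 4 to all dyadic cubes of side in $[h,1]$ which meet the unit ball. The exceptional event has probability $o(1/n)$ and is negligible, because $\omega_{\mathcal A_n}\le1$. After division by $nr^d$, the bound of Lemma 4 is at most
$$C\Big\{u^{1+\gamma}+\frac{(r/\ell)^{d-1}r^{2s}\log^2n}{N}+\frac{\tau^{1-d}}{Nu^{2k}}\Big\}.\tag{10}$$

Take $\kappa=2k$ and choose $\ell$ as in the proof of Theorem 1. Then $\tau\asymp1$ and $r/\ell\asymp u^{-k/s}$. The ratio of the second term to the third is of order
$$r^{2s}u^{k(2-(d-1)/s)}\log^2n\le\delta^c\log^2n\to0,$$
because $s>(d-1)/2$. Hence (10) is at most $CN^{-\theta(2k)}$. Lemma 1 and (8) complete the proof. $\square$

### Proof of Theorem 3

Put $D=d-1$. The assumption $2s\le D$ is equivalent to $s\kappa\le D$.

*Upper bound.* Choose $\delta$ by (7), and let $\ell$ be the largest dyadic number not exceeding $ru^{\kappa/D}$. Then $\delta\le\ell\le r$, $\tau\asymp u^{1-s\kappa/D}$ and $\tau\le2^s$. Since $(s+1)\kappa=d+1$,
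$$(r/\ell)^D\asymp\tau^{-D}u^{-2}\asymp u^{-\kappa}.$$
So (10) is at most $CN^{-\theta(\kappa)}(1+r^{2s}\log^2n)$. After multiplication by $r^{2(s-k)}$, each of the two terms is largest at $r=h$ or $r=1$. Lemma 1 gives the upper bound.

For $k\ge2$ and $2s\le D$, the same bound on (10) holds with $\kappa=kD/s$ and with $\ell$ as in Theorem 1. This proves the remark at the end of Section 2.

*Lower bound.* The term $n^{-\rho}$ comes from Theorem 1. For the other term we construct two priors under which the vertical slope in a thin layer differs by a constant.

Fix a large integer $J$, on which constants may now depend. Define $\delta,\ell,\tau,\epsilon$ anew by
$$\delta^{1+\gamma+\kappa}=n^{-1-2/J},\qquad n\ell^D\delta^{1+\gamma}=n^{-1/J},\qquad\tau=\delta\ell^{-s}\log n,\qquad\epsilon=\tau(\log n)^{J+2}.$$
Then $\ell^{-D}=n^{-1/J}\delta^{-\kappa}$. For large $J$, both $\ell$ and $\epsilon$ tend to zero polynomially, and $\epsilon\ell\ge\delta$.

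(i) *The model.* Take the $K\asymp\ell^{-D}$ points $x_\nu'\in\ell\mathbb Z^D$ with $|x_\nu'|\le1/2$. Near the $\nu$-th point use the coordinates $z=(v,w)=((x'-x_\nu')/\ell,\,y/\delta)$. Call $\{|z|\le1/4\}$ the $\nu$-th patch. For functions on a patch put
$$\|g\|=\sum_{|\beta|\le\lceil\gamma\rceil}\epsilon^{|\beta'|}\sup|\partial^\beta g|/\beta!,$$
where $\beta'$ is the part of the multi-index belonging to $v$.

For a function $G$ of $j$ points $\mathbf z=(z_1,\dots,z_j)$, let $\|G\|$ be the infimum of $\sum_l\prod_i\|g_{l,i}\|$ over all representations $G=\sum_l\prod_ig_{l,i}(z_i)$. These norms are submultiplicative and dominate the supremum norm.

Let $\mathcal L$ consist of the functions $\lambda=\alpha(1+\beta g)$ with real numbers $\alpha\in[1/2,1]$, $|\beta|\le1/2$ and with $\|g\|\le1$. Thus $\lambda\ge1/4$ and $\|\lambda\|\le3/2$. Attach to each patch a function $\lambda_\nu\in\mathcal L$ and a polynomial $b_\nu(v)$ of degree less than $J$. Polynomials are identified with their coefficient vectors.

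For $\vartheta\in\{0,1\}$ put
$$\tilde f=f_0+c\delta^\gamma\sum_\nu\psi(z)\lambda_\nu(z),\qquad m=c\chi(y)\Big\{\vartheta y+\frac{\ell^s}{\log n}\sum_\nu\chi(|v|)b_\nu(v)\Big\}.$$
For small $c$ we have $f=\tilde f/\int\tilde f\in\mathcal F$, because $\epsilon\ell\ge\delta$. Also $m\in\mathcal H$ whenever all $|b_\nu|_\infty\le\log n$. The function $m$ vanishes on the support of $f_0$, and on a patch
$$m=\frac{c\ell^s}{\log n}\{\vartheta\tau w+b_\nu(v)\},\qquad\partial m=c\vartheta.\tag{11}$$

(ii) *An interpolant.* Let $\zeta\ge0$ be smooth and supported in $\{1/2\le|v|\le2\}$, with $\sum_{p\ge0}\zeta(2^pv)=1$ for $0<|v|\le1$. Put $\Gamma_p(v)=\zeta(2^pv)v/|v|^2$. For $j\le J$ define the polynomial
$$H_{\mathbf z}(v)=\sum_{i=1}^jw_i\sum_{(p_l)}\ \prod_{l\ne i}\langle v-v_l,\Gamma_{p_l}(v_i-v_l)\rangle.$$
The inner sum runs over nonnegative integers $(p_l)_{l\ne i}$ with $\prod_l2^{p_l}\le1/\epsilon$.

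This polynomial is symmetric in $\mathbf z$. Its value at $v_i$ is $w_i$ times a number in $[0,1]$, and that number is one if $\prod_{l\ne i}|v_i-v_l|\ge2^J\epsilon$. The configurations violating this inequality have measure at most $C\epsilon^D(\log n)^J$. Therefore
$$\int\sum_i(w_i-H_{\mathbf z}(v_i))^2d\mathbf z\le C\epsilon^D(\log n)^J.\tag{12}$$

Expand $\Gamma_p=2^p\Gamma_0(2^p\cdot)$ in a Fourier series on $[-\pi,\pi]^D$. Up to a constant, its coefficients are $2^{p-pD}\hat\Gamma_0(2^{-p}\xi)$, where $\hat\Gamma_0$ decreases rapidly. The sine and cosine of $\langle\xi,v_1-v_2\rangle$ have norm at most $C(1+\epsilon|\xi|)^{2\lceil\gamma\rceil}$.

Hence, for $2^p\le1/\epsilon$, each component of $\Gamma_p(v_1-v_2)$ has norm at most $C2^p$. It follows that every coefficient of $\tau H_{\mathbf z}$, as a function of $\mathbf z$, has norm at most $C\tau\epsilon^{-1}(\log n)^J=C(\log n)^{-2}$.

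Let $\varphi$ be the standard normal density on the coefficient space. Expand the exponential as a power series in $b$, indexed by multi-indices $\iota$. Submultiplicativity gives
$$\frac{\varphi(b+\tau H_{\mathbf z})}{\varphi(b)}-1=\sum_\iota\Big(\frac b{\log n}\Big)^\iota G_{j,\iota}(\mathbf z),\qquad\sum_\iota\|G_{j,\iota}\|\le\frac C{\log n}.\tag{13}$$
The functions $G_{j,\iota}$ are symmetric, and they vanish for $j=0$.

(iii) *The priors.* Put $a=2cn\ell^D\delta^{1+\gamma}=2cn^{-1/J}$. For a discrete signed measure $\sigma$ on $\mathcal L$, define
$$M_j^\sigma(\mathbf z)=\int e^{-a\int\psi\lambda}\prod_{i=1}^j\lambda(z_i)\,\sigma(d\lambda).$$
Its norm is at most $(3/2)^j|\sigma|(\mathcal L)$.

**Lemma 5** *Let $G_0=0$, and let $G_j$, $1\le j\le J$, be symmetric functions of $j$ points with finite norm. There is a discrete signed measure $\sigma$ on $\mathcal L$ with $M_j^\sigma=G_j$ for $0\le j\le J$ and $|\sigma|(\mathcal L)\le C\sum_j\|G_j\|$.*

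**Proof.** The exponential factor lies in $[1/2,1]$ and can be absorbed into $\sigma$. By polarisation, $G_j=\sum_lc_lg_l^{\otimes j}$ with $\|g_l\|\le1$ and $\sum_l|c_l|\le C\|G_j\|$. So it suffices to realise $g^{\otimes j}$ at order $j$ and zero at all other orders up to $J$.

A Vandermonde system provides finitely supported signed measures on $[1/2,1]$ and on $[-1/2,1/2]$ whose $j$-th moment is one and whose other moments of orders $0,\dots,J$ vanish. The image of their product under $(\alpha,\beta)\mapsto\alpha(1+\beta g)$ has the required property. $\square$

Let $\pi_0$ be the point mass at $\lambda\equiv1$. Given $\pi_l$, apply Lemma 5 to $(G_{j,\iota}M_j^{\pi_l})_j$ to obtain $\sigma_{l,\iota}$, and put $\pi_{l+1}=\sum_\iota|\sigma_{l,\iota}|$. By (13), $\pi_{l+1}(\mathcal L)\le\pi_l(\mathcal L)/2$. Define
$$\pi=\sum_l\pi_l,\qquad\sigma_b=\sum_{l,\iota}(b/\log n)^\iota\sigma_{l,\iota},$$
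and divide both by the total mass of $\pi$. For $|b|_\infty\le\log n$ we then have $0\le\pi+\sigma_b\le2\pi$ and
$$\varphi(b)\,M_j^{\pi+\sigma_b}(\mathbf z)=\varphi(b+\tau H_{\mathbf z})\,M_j^\pi(\mathbf z),\qquad0\le j\le J.\tag{14}$$

Under hypothesis $\vartheta$, let the pairs $(\lambda_\nu,b_\nu)$ be independent, with law proportional to
$$1\{|b|_\infty\le\log n\}\,\varphi(b)\,db\,(\pi+\vartheta\sigma_b)(d\lambda).\tag{15}$$

(iv) *Indistinguishability.* First let the design be a Poisson process with intensity $2n\tilde f$, and let the errors be standard normal. The data outside the patches carry no information. The data in different patches are independent, with a common law $P_\vartheta$. In the coordinates $z$, the design intensity in a patch is $a\psi\lambda$.

Let $P_0'$ be the law of the data in a patch when $\vartheta=0$ and $(\lambda,b)$ has the untruncated law $\pi\otimes\varphi$. Obtain $P_1'$ from $P_0'$ by adding $c\delta(w_i-H_{\mathbf z}(v_i))$ to the $i$-th response whenever the patch contains at most $J$ points.

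Under the unnormalised measure (15) with $\vartheta=1$, the joint density of $b$ and of $j\le J$ design points is, by (14),
$$\frac{a^j}{j!}\prod_i\psi(z_i)\,M_j^\pi(\mathbf z)\,\varphi(b+\tau H_{\mathbf z})\,1\{|b|_\infty\le\log n\}.$$
Substitute $b'=b+\tau H_{\mathbf z}$ in this density and in (11). On $\{j\le J\}$ the resulting measure of the data equals $P_1'$, apart from a Gaussian tail of mass at most $e^{-c\log^2n}$. On $\{j>J\}$ both measures have mass $O(a^{J+1})$.

Thus the normalising constant is $1+O(n^{-1-1/J})$, and
$$\|P_\vartheta-P_\vartheta'\|_{TV}\le Cn^{-1-1/J},\qquad\vartheta=0,1.$$
For $\vartheta=0$ only the Gaussian truncation matters. Summed over all patches, these distances are of order at most $Kn^{-1-1/J}\asymp\delta^{1+\gamma}\to0$.

Given $(\lambda,b,\mathbf z)$, the laws $P_1'$ and $P_0'$ differ by a Gaussian shift. By (12), the Kullback-Leibler divergence of their $K$-fold products is at most
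$$CK\delta^2\epsilon^D(\log n)^J\le\delta^{d+1}\ell^{-D(s+1)}(\log n)^C=n^{-(s+1)/J}(\log n)^C\to0.$$
Hence every test of $\vartheta$ has average error probability at least $1/2-o(1)$.

The Poisson sample contains at least $n$ points with probability tending to one, uniformly in the parameters. On that event, $n$ randomly selected observations form an i.i.d. sample with design density $f$. The same testing bound therefore holds in the original model.

(v) *Conclusion.* Every density in the construction satisfies $f\ge f_1/8$, where $f_1=c\delta^\gamma\sum_\nu\psi(z)$ is deterministic and has mass of order $\delta^{1+\gamma}$. Given an estimator $T$ with vertical component $T_d$, select the $\vartheta$ which minimises $\int(T_d-c\vartheta)^2f_1$. By (11), a wrong decision implies $\mathrm{ISE}(T)\ge c'\delta^{1+\gamma}$. Consequently
$$R_n\ge c''\delta^{1+\gamma}=c''n^{-\theta(\kappa)(1+2/J)}.$$
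Taking $J\ge2/\eta$ large enough completes the proof. $\square$
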